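# Differential privacy: queries whose regular priors are stable under composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the binary gain function, the tight-constraints mechanism, when it exists, is optimal on a polytope of priors called *regular*. We ask what happens when the same secret is reported twice. Is an $s$-regular prior, updated on a report with budget $t$, still $(s+t)$-regular? Can two reports with budgets $s$ and $t$ be simulated from one report with budget $s+t$? When the mechanisms with budgets $s$ and $t$ exist and have positive diagonals, both questions amount to one property of the metric, which we call *stability*.

We determine when stability holds on finite connected graphs, that is, for oblivious mechanisms in standard differential privacy. Stability at a single pair of budgets forces the graph to be quasi-median. On quasi-median graphs we give an exact local criterion, which is met when both budgets are large. Stability at all budgets characterizes the Cartesian products of block graphs. Tight-constraints mechanisms exist and compose at all budgets exactly on the Cartesian products of paths and complete graphs.

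As applications, we show that stability fails at all budgets for non-trivial sum and 2-count queries and for Euclidean grids. We also give queries and priors for which splitting the budget improves the binary-gain utility by an unbounded factor.

## 1 Prologue

When a mechanism is viewed as a noisy channel, each column of its matrix is a likelihood function. Remapping the output takes non-negative combinations of columns, and observing a second output multiplies them. The theory of regular priors of ElSalamouny, Chatzikokolakis and Palamidessi [1] rests on the first operation. This paper studies how that theory behaves under the second.

## 2 Introduction

Differential privacy [2] and its extension to metric spaces [3] are compositional: two reports with budgets $s$ and $t$ form a mechanism with budget $s+t$. Optimality is more fragile. For a counting query, the truncated geometric mechanism is optimal for all priors and all monotone losses [5], but such universally optimal mechanisms do not exist in general [6]. The response of [1] is to restrict the priors. The rows of the matrix $(e^{-\epsilon d(x,y)})$ generate a region of *$\epsilon$-regular* priors. One mechanism, the *tight-constraints mechanism* $H_\epsilon$, is optimal on this whole region for the binary gain function, provided that it exists.

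A prior represents side knowledge, and an obvious source of side knowledge is an earlier report. It is therefore natural to ask whether a user with a regular prior still has one after reading a report, once the budgets are added. The curator has a related question: is one run of $H_{s+t}$ at least as good, for every user, as a run of $H_s$ together with a run of $H_t$?

Under a mild non-degeneracy assumption, both questions ask whether the product of an $s$-regular and a $t$-regular function is $(s+t)$-regular. We call this property *$(s,t)$-stability*. It is a system of inequalities depending on two real parameters, yet on graphs it imposes a rigid structure even when it holds for just one value of these parameters.

Some positive cases are elementary. On two points, randomized response can simulate every mechanism with the same budget [8]. Gupte and Sundararajan [7] characterized the mechanisms derivable from the geometric one, and the case of a path can be checked from their criterion. Refinement between members of a family of mechanisms is studied in [9], its relation to universal optimality in [10], and the coupling of releases at several budgets in [11, 12]. Closure under Bayesian updating is used in [13] as a hypothesis for a composition theorem. To our knowledge, the spaces on which regular priors have this closure have not been determined before.

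Our structural tool is the theory of quasi-median graphs [16, 17]. The matrix $(e^{-\epsilon d(x,y)})$ also underlies Leinster's magnitude of a graph [18], where the diagonal of $H_\epsilon$ is called a weighting. The inverse of this matrix is known for paths [7] and in terms of the blocks of a graph [19], and our Lemma 7 is a formula of the same kind.

**Contributions**

The first three items concern finite connected graphs with their shortest-path metric.

- We prove that a graph which is $(s,t)$-stable for one pair $s,t>0$ is quasi-median (Theorem 1).
- We give a necessary and sufficient local condition for a quasi-median graph to be $(s,t)$-stable (Theorem 2). It holds when both budgets are large, so stability for some pair characterizes quasi-median graphs.
- We prove that stability holds for all budgets exactly on the Cartesian products of block graphs (Theorem 3). Tight-constraints mechanisms exist and compose for all budgets exactly on the Cartesian products of paths and complete graphs (Theorem 4).
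- We apply the results to standard queries and, by a separate argument, to Euclidean grids. We also construct, for every prime power $Q$, a query and a prior for which two reports identify the answer with probability at least $1/9$, while one report with the total budget does so with probability less than $1/Q$.

*Plan of the paper.* Section 3 recalls the background. Section 4 defines stability and explains its meaning. Section 5 proves that stable graphs are quasi-median, and Section 6 determines the budgets for which these graphs are stable. Section 7 contains the case-studies and Section 8 concludes.

## 3 Preliminaries

### 3.1 Generalized privacy

Let $(\mathcal Y,d)$ be a finite metric space with at least two points. A *mechanism* is a stochastic matrix $H$ with rows indexed by $\mathcal Y$. We regard its columns as functions on $\mathcal Y$. It is *$\epsilon d$-private* if $H(u,o)\le e^{\epsilon d(u,u')}H(u',o)$ for all $u,u',o$.

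The *induced graph* of a database query joins two answers when they arise from adjacent databases. An oblivious mechanism is $\epsilon$-differentially private iff its noise matrix is $\epsilon d$-private for the shortest-path metric of this graph [1, Corollary 1]. Every finite connected graph is an induced graph: fix a walk that uses all the edges, and return its $k$-th vertex when exactly $k$ individuals have a given property. From now on, *graph* means a finite connected graph $G$ on $\mathcal Y$, with shortest-path metric $d$.

### 3.2 Utility and composition

A user has a prior $\pi$ and a gain $g(j,u)$ for making the guess $j$ when the secret is $u$. The utility of $H$ for this user is
$$\sum_o\max_j\sum_u\pi_u\,H(u,o)\,g(j,u).$$
For the *binary* gain, the guesses are the secrets and the utility is $\sum_o\max_u\pi_uH(u,o)$.

A *remap of $H$* is a mechanism $HR$ with $R$ stochastic. No user obtains more utility from $HR$ than from $H$. The *composition* $H\parallel H'$ runs both mechanisms independently on the same secret, so that $(H\parallel H')(u,(o,o'))=H(u,o)H'(u,o')$.

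### 3.3 Regular priors and tight-constraints mechanisms

For $\epsilon>0$ let $\phi^\epsilon_x(u)=e^{-\epsilon d(x,u)}$. These functions are the rows of the *privacy-constraints matrix* $\Phi_\epsilon$. We write $\mathcal C_\epsilon$ for the cone of their non-negative combinations. A prior is *$\epsilon$-regular* if it belongs to $\mathcal C_\epsilon$.

A *tight-constraints mechanism* with budget $\epsilon$ is a matrix
$$H_\epsilon(u,z)=w_z\,\phi_z^\epsilon(u),\qquad\text{where } w\ge0 \text{ and } \Phi_\epsilon w=\mathbf 1 .$$
The vector $w$ is its diagonal. Such a mechanism is $\epsilon d$-private, and it is optimal for the binary gain and every $\epsilon$-regular prior [1, Proposition 6 and Theorem 4]. Since $\Phi_\epsilon$ tends to the identity as $\epsilon\to\infty$, for all large $\epsilon$ the mechanism exists, is unique, and has a positive diagonal.

### 3.4 Quasi-median graphs

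The *interval* between $u$ and $v$ is $I(u,v)=\{p: d(u,p)+d(p,v)=d(u,v)\}$. A set $P$ of vertices is *gated* if every vertex $u$ has a *gate* $p\in P$, meaning that $p\in I(u,v)$ for all $v\in P$. Gated sets induce connected subgraphs.

**Definition 1 (quasi-median graph [16, 17]).** *A graph is* quasi-median *if it has no induced $K_{2,3}$, has no induced diamond ($K_4$ minus an edge), and satisfies the following. Let $x\ne y$ be at the same distance $k$ from a vertex $u$. Then $x$ and $y$ have a common neighbour at distance $k-1$ from $u$ whenever*

- *they are adjacent* (triangle condition)*, or*
- *they have a common neighbour at distance $k+1$ from $u$* (quadrangle condition)*.*

A *block graph* is a graph in which the vertices of every cycle form a clique. Equivalently, it is a tree-like union of cliques glued at single vertices. Block graphs and their Cartesian products are quasi-median.

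We use the following standard description. In the language of [17], the coordinates are the hyperplanes.

**Fact 1 ([16], [17, Section 2]).** *The vertices of a finite quasi-median graph can be identified with tuples in a product $V_1\times\dots\times V_N$, where $n_i=|V_i|\ge2$, so that the following hold.*

1. *The distance $d(u,v)$ is the number of coordinates in which $u$ and $v$ differ.*
2. *If $z$ has a neighbour that differs from it in coordinate $i$, then every tuple that agrees with $z$ outside $i$ is a vertex. We call this set of tuples a* line*, and write $L(z)$ for the set of all such $i$.*
3. *The* sectors *$\{u\in\mathcal Y:u_i=c\}$, for $c\in V_i$, and the* carriers *$N_i=\{u\in\mathcal Y:i\in L(u)\}$ are non-empty and gated.*

*Moreover, finitely many pairwise intersecting gated sets have a common vertex.*

## 4 Stability

In this section $d$ is an arbitrary metric. Given $s,t>0$, we write throughout the paper
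$$a=e^{-s},\qquad b=e^{-t},\qquad \alpha=ab,\qquad f_{xy}(u)=a^{d(x,u)}\,b^{d(y,u)} .$$

**Definition 2 (stability).** *The space is* $(s,t)$-stable *if the pointwise product of any element of $\mathcal C_s$ and any element of $\mathcal C_t$ lies in $\mathcal C_{s+t}$. Equivalently, for all $x,y$ there are coefficients $m_z\ge0$ such that*
$$f_{xy}(u)=\sum_z m_z\,\alpha^{d(z,u)}\qquad\text{for all }u\in\mathcal Y.\tag{1}$$

The link with mechanisms comes from the following observation.

**Lemma 1.** *A mechanism is a remap of some tight-constraints mechanism with budget $\epsilon$ iff all its columns lie in $\mathcal C_\epsilon$.*

*Proof.* The columns of $H_\epsilon R$ clearly lie in $\mathcal C_\epsilon$. Conversely, suppose that column $o$ is $\sum_z m_{zo}\phi^\epsilon_z$ with $m_{zo}\ge0$, and let $w_z=\sum_om_{zo}$. The columns add up to $\mathbf 1$, so $\Phi_\epsilon w=\mathbf 1$. Take $R(z,o)=m_{zo}/w_z$, with an arbitrary stochastic row when $w_z=0$. □

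**Proposition 1 (meaning of stability).** *Let $H_s$ and $H_t$ be tight-constraints mechanisms with positive diagonals. The following are equivalent.*

- *(a) The space is $(s,t)$-stable.*
- *(b) For every $s$-regular prior and every output of $H_t$, the posterior is $(s+t)$-regular.*
- *(c) $H_s\parallel H_t$ is a remap of a tight-constraints mechanism with budget $s+t$.*

*If they fail, then for every prior with full support there is a gain function with two guesses for which no tight-constraints mechanism $H_{s+t}$ improves on a blind guess, while $H_s\parallel H_t$ does.*

*Proof.* The posterior after the output $y$ is proportional to $\pi\phi^t_y$, and every $y$ is a possible output. This shows that (a) and (b) are equivalent. The columns of $H_s\parallel H_t$ are positive multiples of the functions $f_{xy}$, so (a) and (c) are equivalent by Lemma 1.

The last claim is the usual separation argument for the comparison of channels [14, 15]. If $f_{xy}\notin\mathcal C_{s+t}$, there is a vector $c$ with $\langle c,f_{xy}\rangle>0$ and $\langle c,\phi_z^{s+t}\rangle\le0$ for all $z$. Let $g(0,u)=0$ and $g(1,u)=c_u/\pi_u$. The utility of a mechanism $H$ is then $\sum_o\max\{0,\langle c,H(\cdot,o)\rangle\}$. This is positive for $H_s\parallel H_t$. For $H_{s+t}$ it is $0$, the value of always guessing $0$. □

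In a stable space we fix a representation (1) for every ordered pair $(x,y)$, and we write $S(x,y)=\{z:m_z>0\}$. The next lemma says that a privacy constraint which is tight for $f_{xy}$ is tight for every term of (1).

**Lemma 2 (support).** *In an $(s,t)$-stable space, if $p\in I(u,x)\cap I(u,y)$, then $p\in I(u,z)$ for all $z\in S(x,y)$.*

*Proof.* The hypothesis gives $f_{xy}(u)=\alpha^{d(u,p)}f_{xy}(p)$. By the triangle inequality, $\alpha^{d(z,u)}\ge\alpha^{d(u,p)}\alpha^{d(z,p)}$ for every $z$. By (1), equality must hold whenever $m_z>0$. □

We also need to solve (1) on a complete graph. For $n\ge2$ let
$$M_n=1-\frac{(1-a)(1-b)}{1+(n-1)\alpha},\qquad p_n=\frac{a(M_n-b)}{1-\alpha},\qquad q_n=\frac{b(M_n-a)}{1-\alpha}.$$

**Lemma 3 (complete graphs).** *On the complete graph with $n$ vertices, every function has a unique expansion in the functions $\alpha^{d(z,\cdot)}$. For $x\neq y$, the coefficients of $f_{xy}$ are all positive, their sum is $M_n<1$, and*
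$$m_x=(1-p_n)f_{xy}(x),\qquad m_y=(1-q_n)f_{xy}(y).$$
*Furthermore $0<p_n<a$, $\;0<q_n<b$, and $p_n+q_{n'}<1$ for all $n,n'\ge2$.*

*Proof.* Let $M=\sum_zm_z$. The equations for a function $f$ are $f(z)=(1-\alpha)m_z+\alpha M$. Their sum determines $M=\sum_zf(z)/(1+(n-1)\alpha)$, and then each $m_z$ is determined.

The function $f_{xy}$ equals $b$ at $x$, $a$ at $y$, and $\alpha$ elsewhere. This gives $M=M_n$ and the two formulas. The coefficients are positive because $f_{xy}\ge\alpha>\alpha M_n$. Finally, $\max\{a,b\}<M_n<1$, so
$$0<p_n<\frac{a(1-b)}{1-\alpha}<a,\qquad 0<q_{n'}<\frac{b(1-a)}{1-\alpha}<b .$$
The two fractions add up to $1-(1-a)(1-b)/(1-\alpha)<1$. □

## 5 Stable graphs are quasi-median

Throughout this section $G$ is a graph that is $(s,t)$-stable for one fixed pair $s,t>0$. We only use (1) for pairs at distance one or two.

We start with a consequence of Lemma 2.

> **(M)** If $z\in S(x,y)$, then $d(\cdot,y)$ never decreases along a shortest path from $z$ to $x$, and the same holds with $x$ and $y$ exchanged. In particular, $d(z,x)$ and $d(z,y)$ are at most $d(x,y)$.

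Indeed, suppose that a step from $u$ to $p$ on such a path decreases both distances. Then Lemma 2 makes $p$ closer to $z$ than $u$ is, although the path moves away from $z$.

For an edge $xy$, let $K(xy)$ consist of $x$, $y$ and their common neighbours.

**Lemma 4 (cliques are gated).** *Every set $K(xy)$ is a clique, and every vertex has a unique nearest vertex in it.*

*Proof.* By (M) we have $S(x,y)\subseteq K(xy)$. We make two observations, valid for every edge.

(i) If $K(xy)$ is a clique, then $S(x,y)=K(xy)$ and $\sum_zm_z<1$. This follows by restricting (1) to the clique and applying Lemma 3.

(ii) If $r\in S(x,y)\setminus\{x,y\}$, then $K(xr)\subseteq K(xy)$. Otherwise some $u$ is adjacent to $x$ and $r$ and has $d(u,y)=2$. Then $x\in I(u,x)\cap I(u,y)$. Lemma 2 gives $x\in I(u,r)$, contradicting $d(u,r)=1$.

Suppose that some $K(xy)$ is not a clique, and choose one of minimum size. Let $r\in S(x,y)\setminus\{x,y\}$. If $K(xr)$ were a clique, (i) would give $y\in S(x,r)$, and (ii) would give $K(xy)\subseteq K(xr)$, which is impossible. So $K(xr)$ is not a clique, and $K(xr)=K(xy)$ by (ii) and minimality. It follows that every element of $S(x,y)$ is adjacent to all the other elements of $K(xy)$.

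Let $c$ be one of two non-adjacent vertices of $K(xy)$. Then $c\notin S(x,y)\cup\{x,y\}$, and (1) at $c$ reads $\alpha=\alpha\sum_zm_z$. Thus $\sum_zm_z=1$. At a vertex $r\in S(x,y)\setminus\{x,y\}$, equation (1) would read $\alpha=m_r+\alpha(1-m_r)$, forcing $m_r=0$. Hence $S(x,y)\subseteq\{x,y\}$. Adding (1) at $x$ and at $y$ now gives $a+b=1+ab$, which is false. So every $K(xy)$ is a clique.

In particular, $K(xy)$ is the only maximal clique containing any one of its edges. Suppose that $u$ has two nearest vertices in it, at distance $k$. We may take these to be $x$ and $y$. Then (i) gives $\alpha^k=f_{xy}(u)\le\alpha^k\sum_zm_z<\alpha^k$, a contradiction. □

The nearest vertex is the gate of $u$ in the clique. All the other vertices of the clique are exactly one step further from $u$.

**Lemma 5 (midpoints).** *If $d(x,y)=2$, then every common neighbour $v$ of $x$ and $y$ belongs to $S(x,y)$.*

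*Proof.* Let $K=K(xv)$ and $K'=K(vy)$. The gate of $y$ in $K$ is $v$, so $f_{xy}=b\,f_{xv}$ on $K$. If $z$ has gate $c$ in $K$, then $\alpha^{d(z,\cdot)}=\alpha^{d(z,c)}\alpha^{d(c,\cdot)}$ on $K$. Grouping the terms of (1) by their gates therefore gives an expansion on $K$. By Lemma 3,
$$\sum_{z\text{ with gate }v\text{ in }K}m_z\,\alpha^{d(z,v)}=(1-q_{|K|})\,f_{xy}(v).$$
Likewise $f_{xy}=a\,f_{vy}$ on $K'$, and the corresponding sum for $K'$ is $(1-p_{|K'|})f_{xy}(v)$.

Since $p_{|K'|}+q_{|K|}<1$, these two sums together exceed $f_{xy}(v)=\sum_zm_z\alpha^{d(z,v)}$. So some $z\in S(x,y)$ has gate $v$ in both cliques. Then $v\in I(z,x)\cap I(z,y)$. Lemma 2 gives $v\in I(z,z)$, that is, $z=v$. □

**Theorem 1 (rigidity).** *A graph that is $(s,t)$-stable for some $s,t>0$ is quasi-median.*

*Proof.* Lemma 4 excludes induced diamonds and gives the triangle condition.

Suppose that there is an induced $K_{2,3}$ with parts $\{x,y\}$ and $\{u,v,v'\}$. Then $x\in I(u,v)\cap I(u,v')$, and $y\in S(v,v')$ by Lemma 5. Lemma 2 gives $x\in I(u,y)$, which is impossible since $d(u,y)=1$.

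It remains to prove the quadrangle condition. Let $x\ne y$ be at distance $k$ from $u$, and let $v$ be a common neighbour at distance $k+1$. Suppose that no common neighbour is at distance $k-1$. By the triangle condition, $d(x,y)=2$. Let $K=K(xv)$ and $K'=K(vy)$. The gates of $u$ in these cliques are $x$ and $y$ respectively.

*Step 1: $v$ is the only common neighbour of $x$ and $y$.* Let $v'$ be another one. There is no induced diamond, so $d(v,v')=2$. The distance $d(u,v')$ is $k+1$ or $k$.

If it is $k+1$, then $x\in I(u,v)\cap I(u,v')$. Since $y\in S(v,v')$ by Lemma 5, Lemma 2 gives $d(u,y)=k+2$, a contradiction.

If it is $k$, the gate $r$ of $u$ in $K(xv')$ differs from $x$ and $v'$, and $d(u,r)=k-1$. The gates of $v$ and $y$ in that clique are $x$ and $v'$, so $d(r,v)=d(r,y)=2$. Hence the gate $r'$ of $r$ in $K'$ is adjacent to $r$ and differs from $y$. Then $d(u,r')\le k$. This contradicts the fact that $y$ is the unique vertex of $K'$ nearest to $u$.

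*Step 2: every neighbour $x'$ of $x$ with $d(x',y)\le2$ lies in $K$.* By Lemma 4, the clique $K(xx')$ contains a neighbour of $y$. By Step 1 this neighbour is $v$, so $K(xx')=K$. Symmetrically, every neighbour of $y$ within distance 2 of $x$ lies in $K'$.

*Step 3: $S(x,y)\subseteq K\cup K'$.* Suppose that $z\in S(x,y)$ lies in neither clique. By (M) and Step 2, $d(z,x)=d(z,y)=2$. Let $y'$ be a common neighbour of $z$ and $y$. By (M), $d(y',x)=2$, so $y'\in K'\setminus K$.

The triangle condition gives a vertex $x'$ adjacent to $x$, $z$ and $y'$. By Step 2, $x'\in K$. The only neighbour of $y'$ in $K$ is $v$, so $x'=v$. But then $z,v,x$ is a shortest path along which the distance to $y$ decreases, contradicting (M).

*Step 4.* Every $z\in K\cup K'$ satisfies $d(z,u)\ge k$ and $d(z,v)\le1$. Hence $d(z,u)\ge k-1+d(z,v)$. This inequality is strict for $z=v$, and $m_v>0$ by Lemma 5. Therefore (1) gives
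$$\alpha^k=f_{xy}(u)<\alpha^{k-1}f_{xy}(v)=\alpha^k,$$
a contradiction. □

## 6 The budgets for which a graph is stable

In this section we determine which quasi-median graphs are stable at which budgets. In Sections 6.1 and 6.2, $G$ is quasi-median and carries the coordinates of Fact 1.

### 6.1 Inverting the privacy-constraints matrix

For $i\ne j$ let $R_{ij}=\{(u_i,u_j):u\in\mathcal Y\}$. We say that $i$ and $j$ *cross* if $R_{ij}=V_i\times V_j$. A set of coordinates is *crossing* if any two distinct elements of it cross. This includes the empty set and singletons. We also write $D_x(z)=\{i\in L(z):x_i\ne z_i\}$.

The following properties are standard, and we derive them from Fact 1 for completeness.

**Lemma 6.**

- *(a) If $i\neq j$ do not cross, then $R_{ij}=(\{c\}\times V_j)\cup(V_i\times\{c'\})$ for some $c,c'$.*
- *(b) A tuple $u$ with $(u_i,u_j)\in R_{ij}$ for all $i\ne j$ is a vertex.*
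- *(c) If $\sigma\subseteq L(z)$ is crossing, every tuple that agrees with $z$ outside $\sigma$ is a vertex.*
- *(d) The set $D_x(z)$ is crossing, and it is non-empty if $x\ne z$.*
- *(e) If $i$ and $j$ cross, then $N_i$ meets $N_j$ and every sector of the coordinate $j$.*

*Proof.* (a) Sectors are connected. If $u_j$ is not constant on a sector of $i$, that sector contains an edge in direction $j$, and hence a whole line. So every row of $R_{ij}$ is either a single point or full, and the same holds for columns. There are edges in both directions, so some row and some column are full. Two full rows would make all columns full, and two full columns would make all rows full. This leaves only the stated form.

(b) The sectors prescribed by $u$ intersect pairwise, so they have a common vertex.

(c) Apply (b). Pairs inside $\sigma$ cross, and all the other pairs of values occur on lines through $z$.

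(d) For distinct $i,j\in D_x(z)$, the set $R_{ij}$ contains $\{z_i,x_i\}\times\{z_j,x_j\}$. This is impossible for a set of the form in (a). If $x\ne z$, the first step of a shortest path from $z$ to $x$ gives an element of $D_x(z)$.

(e) Each sector of $j$ is connected and $u_i$ is not constant on it, so it meets $N_i$. Hence $u_j$ is not constant on the connected set $N_i$, which must contain an edge in direction $j$. □

**Lemma 7 (inversion).** *The matrix $\Phi_\epsilon$ is invertible for every $\epsilon>0$. Let $f(u)=\prod_if_i(u_i)$, with all $f_i$ positive. Let $m^i$ be the vector of coefficients of $f_i$ on the complete graph $V_i$, with budget $\epsilon$. Then the coefficient of $\phi_z^\epsilon$ in $f$ is*
$$f(z)\sum_{\substack{\sigma\subseteq L(z)\\ \sigma\text{ crossing}}}\ \prod_{i\in\sigma}(-\theta_i),\qquad\text{where}\quad\theta_i=1-\frac{m^i_{z_i}}{f_i(z_i)}.\tag{2}$$

*Proof.* Fix $z$. For a function $h$ on $V_i$, let $\ell_i(h)$ be its coefficient at $z_i$ minus its value at $z_i$. This is a linear functional, and $\ell_i(f_i)=-\theta_if_i(z_i)$.

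Let $\sigma\subseteq L(z)$ be crossing. By Lemma 6(c), we can restrict any function on $\mathcal Y$ to the copy of $\prod_{i\in\sigma}V_i$ through $z$, and then apply $\bigotimes_{i\in\sigma}\ell_i$. For $\sigma=\emptyset$ this is evaluation at $z$. Let $\Lambda_z$ be the sum of these linear functionals over all such $\sigma$. On a product function, $\Lambda_z$ takes the value (2).

For $f=\phi^\epsilon_x$ we have $\theta_i=0$ if $x_i=z_i$, and $\theta_i=1$ otherwise. By Lemma 6(d),
$$\Lambda_z(\phi_x^\epsilon)=\phi^\epsilon_x(z)\sum_{\sigma\subseteq D_x(z)}(-1)^{|\sigma|}.$$
This equals $1$ if $x=z$, and $0$ otherwise. So the $\phi_x^\epsilon$ form a basis, and the $\Lambda_z$ form its dual basis. □

### 6.2 A local criterion

A *local pair* is a pair $(A,B)$ of disjoint crossing sets contained in a common $L(z)$. For such a pair we define
$$Z(A,B)=\sum_{\substack{\sigma\subseteq A\cup B\\ \sigma\text{ crossing}}}(-1)^{|\sigma|}\prod_{i\in\sigma\cap A}q_{n_i}\prod_{j\in\sigma\cap B}p_{n_j}.$$
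This is an independence polynomial evaluated at negative arguments, as in Shearer's form of the local lemma [20]. The underlying graph joins the coordinates that do not cross, and it is bipartite with sides $A$ and $B$.

**Theorem 2 (criterion).** *A quasi-median graph is $(s,t)$-stable iff $Z(A,B)\ge0$ for every local pair $(A,B)$.*

*Proof.* The function $f_{xy}$ is a product over the coordinates, so Lemma 7 applies with $\epsilon=s+t$. Fix $z$, and let
$$A=D_x(z)\setminus D_y(z),\qquad B=D_y(z)\setminus D_x(z),\qquad C=D_x(z)\cap D_y(z).$$
By Lemma 3, $\theta_i=q_{n_i}$ on $A$ and $\theta_i=p_{n_i}$ on $B$. On $C$ we have $\theta_i\le1$, since the coefficients on a complete graph are non-negative. On the rest of $L(z)$ we have $\theta_i=0$.

By Lemma 6(d), $(A,B)$ is a local pair, and each element of $C$ crosses all the other elements of $A\cup B\cup C$. So the coefficient of $f_{xy}$ at $z$ is
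$$f_{xy}(z)\;Z(A,B)\prod_{i\in C}(1-\theta_i).$$
This proves that the condition is sufficient.

Conversely, let $(A,B)$ be a local pair at $z$. Obtain $x$ from $z$ by changing exactly the coordinates in $A$, and $y$ by changing exactly those in $B$. Both are vertices by Lemma 6(c). The coefficient of $f_{xy}$ at $z$ is then $f_{xy}(z)Z(A,B)$. The expansion is unique, so stability requires $Z(A,B)\ge0$. □

Let $\dim G$ be the largest size of a crossing subset of some $L(z)$. By Lemma 6(c), $\dim G\le\log_2|\mathcal Y|$.

**Corollary 1.** *A graph is $(s,t)$-stable for some $s,t>0$ iff it is quasi-median. In that case it is $(s,t)$-stable whenever $e^{-s}+e^{-t}\le1/\dim G$.*

*Proof.* By Theorem 1, it suffices to prove the last claim. Take a local pair, and give weight $\theta_i=q_{n_i}$ to $i\in A$ and $\theta_i=p_{n_i}$ to $i\in B$. By Lemma 3, the total weight is at most $(a+b)\dim G\le1$.

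For $T\subseteq A\cup B$, let $Z_T$ be the sum defining $Z(A,B)$ restricted to $\sigma\subseteq T$. For $i\in T$ we have $Z_T=Z_{T\setminus\{i\}}-\theta_iZ_{T'}$, where $T'$ consists of the elements of $T$ that cross $i$. Induction on $|T|$ gives $0\le1-\sum_{i\in T}\theta_i\le Z_T\le1$. □

*Example 1.* Consider a square with a pendant edge, and let $s=t=\epsilon/2$. Then $p_2=q_2=\alpha/(1+\alpha)$. The only condition that can fail is $(1-q_2)^2-p_2\ge0$, which arises at the vertex of degree three. It is equivalent to $\alpha+\alpha^2\le1$. So this graph is stable under an even split exactly when $\epsilon\ge\ln\frac{1+\sqrt5}2$.

### 6.3 Stability for all budgets

The configuration of Example 1 turns out to be the only obstruction at small budgets.

**Theorem 3 (all budgets).** *For a graph $G$, the following are equivalent.*

- *(a) $G$ is $(s,t)$-stable for all $s,t>0$.*
- *(b) $G$ is $(s,s)$-stable for arbitrarily small $s>0$.*
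- *(c) $G$ is a Cartesian product of block graphs.*

*Proof.* Clearly (a) implies (b).

*(c) implies (a).* On a Cartesian product, the functions $f_{xy}$ and $\phi_z^{s+t}$ are tensor products of the corresponding functions on the factors. So it suffices to treat a block graph. Two crossing coordinates would give an induced square, by Lemma 6(e) and (c), and a block graph has none. Hence both sets of a local pair have at most one element. Lemma 3 then gives $Z(A,B)>0$, and Theorem 2 applies.

*(b) implies (c).* By Theorem 1, $G$ is quasi-median. Call a triple $(i,j;k)$ of distinct coordinates *bad* if $i$ and $j$ cross, while $k$ crosses neither of them.

First, no set $L(z)$ contains a bad triple. If one did, we would have a local pair with
$$Z(\{i,j\},\{k\})=(1-q_{n_i})(1-q_{n_j})-p_{n_k}.$$
As $a=b\to1$ we have $M_n=1-O((1-a)^2)$, so $p_n=q_n\to1/2$. The expression above tends to $-1/4$, contradicting (b) and Theorem 2.

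Next, there are no bad triples at all. Otherwise, by Lemma 6(e), we can choose a bad triple and a vertex $z\in N_i\cap N_j$ with $d(z,N_k)$ minimum. By the previous paragraph, $z\notin N_k$. Let $y$ be the gate of $z$ in $N_k$, and take $l\in D_y(z)$. Let $z'$ be obtained from $z$ by setting coordinate $l$ to $y_l$. Then $z'$ is a vertex, and it is closer to $N_k$ than $z$ is.

We have $l\ne k$, because $k\notin L(z)$. Also, $l$ does not cross $k$. If it did, Lemma 6(e) would give $y'\in N_k$ with $y'_l=z_l$, and $y\in I(z,y')$ would force $y_l=z_l$. Finally, $l$ crosses $i$ or $j$. This is clear if $l\in\{i,j\}$, and otherwise it holds because $L(z)$ contains no bad triple. Say that $l$ crosses $i$. Then $(i,l;k)$ is bad, and $z'\in N_i\cap N_l$ by Lemma 6(c). This contradicts minimality.

It follows that "equal or not crossing" is an equivalence relation on the coordinates. By Lemma 6(b), $\mathcal Y$ is the product of its projections on the equivalence classes. So $G$ is the Cartesian product of the corresponding graphs.

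Consider one factor. No two of its coordinates cross, so by Lemma 6(a) it has only one line in each direction. Suppose that a cycle has consecutive edges $xz$ and $zy$ in different directions $i$ and $j$. The set $\{u:u_i\ne z_i\}$ contains $x$ but not $y$. Every edge leaving this set lies on the unique line in direction $i$, and hence ends at $z$. Thus $z$ separates $x$ from $y$, which is impossible on a cycle. So every cycle lies in a line, and the factor is a block graph. □

Stability for all budgets can be iterated, which covers adaptive protocols.

**Corollary 2.** *Let $G$ be a Cartesian product of block graphs. Consider a protocol with finitely many transcripts that accesses the secret only through tight-constraints mechanisms. Suppose that their budgets are chosen adaptively and add up to $\epsilon$ along every transcript. Then the protocol is a remap of a tight-constraints mechanism with budget $\epsilon$.*

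*Proof.* Each column is a non-negative multiple of a product $\prod_k\phi^{\epsilon_k}_{x_k}$ with $\sum_k\epsilon_k=\epsilon$. It lies in $\mathcal C_\epsilon$ by Theorem 3, and Lemma 1 applies. □

Finally, we add the requirement that the mechanisms exist for every budget.

**Theorem 4 (composable families).** *A graph admits tight-constraints mechanisms $(H_\epsilon)_{\epsilon>0}$ such that $H_s\parallel H_t$ is a remap of $H_{s+t}$ for all $s,t>0$ iff it is a Cartesian product of paths and complete graphs.*

*Proof.* On a block graph, Lemma 7 applied to the constant function shows that the solution of $\Phi_\epsilon w=\mathbf 1$ is
$$w_z=1-\sum_{K\ni z}\frac{(|K|-1)e^{-\epsilon}}{1+(|K|-1)e^{-\epsilon}},\tag{3}$$
where $K$ ranges over the maximal cliques. On a Cartesian product, the solution is the tensor product of the solutions on the factors.

For paths and complete graphs, (3) is positive. So on their products the mechanisms exist, are unique and have positive diagonals. They compose by Theorem 3 and Proposition 1.

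Conversely, suppose that such a family exists. Its diagonals are positive for large budgets, so $G$ is quasi-median by Proposition 1 and Theorem 1. By Lemma 7, the diagonal of $H_\epsilon$ is $\Phi_\epsilon^{-1}\mathbf 1$ for every $\epsilon$. Its entries are non-zero rational functions of $e^{-\epsilon}$, so they are positive for all but finitely many $\epsilon$. By Proposition 1 and Theorem 3, $G$ is a product of block graphs.

On each factor the vector (3) has a positive entry, because $\Phi_\epsilon w=\mathbf 1$. The tensor product of these vectors is non-negative, so each of them is non-negative. Letting $\epsilon\to0$ in (3) gives $\sum_{K\ni z}(1-1/|K|)\le1$. Hence every vertex of a factor lies either in a single maximal clique, or in exactly two, both of them edges. Such a factor is a complete graph or a path. □

## 7 Case-studies

### 7.1 Differential privacy: standard queries

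A counting query induces a path. Counts on fixed disjoint groups of individuals induce a product of paths, and the identity query induces a product of complete graphs. For these queries, Theorem 4 shows that no user gains from splitting the budget between tight-constraints mechanisms. Every query with this property at all budgets has the induced graph of a combination of counts and individual records on disjoint groups.

Now assume that there are at least two individuals. Each of the following queries has an induced diamond.

| Query | Induced diamond |
|---|---|
| Sum of values in $\{0,\dots,c\}$, with $c\ge2$ | $0,\ 1,\ c,\ c+1$ |
| 2-count query, as in [1] | $(0,0),\ (1,0),\ (1,1),\ (2,0)$ |
| Histogram with at least three bins | $(2,0,0),\ (1,1,0),\ (1,0,1),\ (0,1,1)$, the other individuals being fixed |

By Theorem 1, none of these queries is stable for any pair of budgets, however large. Whenever $H_s$ and $H_t$ exist with positive diagonals, some $s$-regular prior has a posterior that is not $(s+t)$-regular. Moreover, some user with the uniform prior and a yes/no decision benefits from the two reports and gains nothing from $H_{s+t}$.

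### 7.2 Geo-indistinguishability

A rectangular grid of locations with the Manhattan distance is a product of two paths, so its tight-constraints mechanisms compose. For the Euclidean distance used in [4], the answer is different.

**Proposition 2.** *Let $\mathcal Y\subset\mathbb R^2$ be finite, with the Euclidean distance. If $\mathcal Y$ contains three collinear points and is not contained in a line, then it is not $(s,t)$-stable for any $s,t>0$.*

*Proof.* Suppose that it is stable. Let $x,y,u$ be consecutive points of $\mathcal Y$ on a line $\ell$. Since $y\in I(u,x)\cap I(u,y)$, Lemma 2 gives $S(x,y)\subseteq\ell$.

Let $\delta=d(x,y)$, $h=d(x,\cdot)-d(y,\cdot)$ and $\xi=e^{(s+t)h}$. Then
$$\phi^{s+t}_y=\xi\,\phi_x^{s+t},\qquad f_{xy}=\xi^{\,t/(s+t)}\,\phi_x^{s+t}.$$
Let $\lambda+\lambda'\xi$ be the affine function that agrees with $\xi^{t/(s+t)}$ at the two values $\xi=e^{\pm(s+t)\delta}$. On $\mathcal Y\cap\ell$ we have $h=\pm\delta$, so there
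$$f_{xy}=\lambda\,\phi_x^{s+t}+\lambda'\,\phi_y^{s+t}.\tag{4}$$
The kernel $e^{-(s+t)|p-p'|}$ is strictly positive definite on the real line, so expansions on $\mathcal Y\cap\ell$ are unique. Hence (4) is the representation (1), and it holds on all of $\mathcal Y$. But at a point outside $\ell$ we have $|h|<\delta$, and strict concavity of $\xi^{t/(s+t)}$ makes the left side of (4) larger than the right side. □

In particular, the $100\times100$ grid considered in [1] is never stable.

### 7.3 How much splitting can help

Proposition 1 uses a tailored gain function and does not quantify the advantage. The next example shows that the advantage can be unbounded, even for the binary gain.

**Proposition 3.** *For every prime power $Q$ there are a graph with fewer than $2Q^5$ vertices, tight-constraints mechanisms $(H_\epsilon)_{\epsilon>0}$ on it, and a prior with the following property. For $s=\ln Q$, the binary-gain utility of $H_s\parallel H_s$ is at least $1/9$, and that of $H_{2s}$ is less than $1/Q$.*

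*Proof.* We use the symplectic graph. Equip $\mathbb F_Q^6$ with a non-degenerate alternating form. The vertices are the one-dimensional subspaces, and two distinct vertices are adjacent when they are orthogonal. Each vertex has $k=Q+Q^2+Q^3+Q^4$ neighbours, and the remaining $Q^5$ vertices are at distance 2 from it. Therefore
$$H_\epsilon(u,z)=\frac{e^{-\epsilon d(u,z)}}{T_\epsilon},\qquad T_\epsilon=1+ke^{-\epsilon}+Q^5e^{-2\epsilon},$$
is a tight-constraints mechanism. We have $T_s=2Q^3+Q^2+Q+2\le3Q^3$ and $T_{2s}\ge Q^2+Q+1$.

Fix a three-dimensional subspace $W$, and let the prior be uniform on the set $P$ of vertices contained in $W$. Then $|P|=Q^2+Q+1$ and $|\mathcal Y|=(Q^3+1)|P|$. The utility of $H_{2s}$ is
$$\frac1{|P|}\sum_z\max_{u\in P}H_{2s}(u,z)\;\le\;\frac{|P|+|\mathcal Y|\,Q^{-2}}{|P|\,T_{2s}}\;\le\;\frac{1+Q+Q^{-2}}{Q^2+Q+1}\;<\;\frac1Q .$$

Given two reports $x,y$, let the user guess $W\cap x^\perp\cap y^\perp$ whenever this subspace is one-dimensional. Fix a secret $u\in P$. There are $Q^4+Q^3$ vertices $x$ in $u^\perp$ that are not in $W^\perp$. For each of them, $W'=W\cap x^\perp$ has dimension two, and there are $Q^4$ vertices $y$ in $u^\perp$ that are not in $W'^\perp$. Each such pair leads to the guess $u$, and has probability at least $(QT_s)^{-2}$. So the utility is at least $Q^8/(3Q^4)^2=1/9$. □

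For $Q\ge9$ this prior is necessarily not $2s$-regular. The example thus also shows how far from optimal a tight-constraints mechanism can be outside the regular region, a question raised at the end of [1].

## 8 Conclusion and future work

We have determined, for every finite connected graph and every pair of budgets, whether the regions of regular priors are stable under composition. A graph that is not quasi-median is never stable. A quasi-median graph is stable exactly when a family of local polynomials is non-negative, which is always the case for large budgets. Stability for all budgets singles out the products of block graphs. Requiring in addition that tight-constraints mechanisms exist for all budgets leaves the products of paths and complete graphs.

Two questions remain open. For metrics that do not come from graphs we have given an obstruction, in Lemma 2 and Proposition 2, but no classification. Also, our classification compares mechanisms for all gain functions. It would be interesting to know on which graphs splitting the budget never helps a user with the binary gain. Proposition 3 shows that not all graphs have this property.
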